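# On the interplay between damping and rotation and its effect on the limiting loss of stochastic gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant stepsize, stochastic gradient and Polyak momentum settle at a loss determined jointly by curvature and gradient noise. Thomas et al. (2020) bound this loss for strongly convex functions and compute it exactly for quadratics. We give one short proof of both exact formulas. In suitable coordinates, an update damps one coordinate, adds noise to it, and rotates the plane. The limit then comes from the scalar equation $\tau=\gamma^2\tau+\alpha^2\sigma^2$, and the same factorization gives exponential convergence on the whole stability region. No system of moment equations, root test or commutation assumption is needed.

## 1 Introduction

Suppose that we minimize a function $f$ on $\mathbb R^d$ from noisy gradients, using

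$$
\theta_{t+1}=\theta_t+\gamma(\theta_t-\theta_{t-1})-\alpha\mathbf M\big(\nabla f(\theta_t)+\epsilon_t\big). \tag{1}
$$

Here $\alpha>0$ is the stepsize and $\mathbf M$ is a preconditioner. Taking $\gamma=0$ gives preconditioned stochastic gradient (SG), and taking $\mathbf M=\mathbf I$ gives Polyak momentum. We would like to know whether the expected loss settles, and at what level.

Thomas et al. (2020) address these questions in their Propositions 2–5. They label no statement as the main theorem. We take it to be this convergence analysis, which ends in the exact limits of SG and momentum (their Propositions 4 and 5). Their longest derivation is the one for momentum. It supposes that a stationary regime exists and solves three coupled equations for its second moments. Later treatments prove convergence to that regime by a separate stability argument.

This note contains the following:

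- A single proof of both limits, which obtains stability, convergence and the limiting value from one factorization. This is where the simplification lies.
- Proofs of the general bound and the moment recursions, so that all of Propositions 2–5 are covered. These two arguments are the standard ones in compact form, and we claim no new idea for them.

## 2 Noise and curvature: definitions and assumptions

Let $\theta^*$ minimize $f$, and write $\Delta_t=f(\theta_t)-f(\theta^*)$. The starting points $\theta_0,\theta_{-1}$ are deterministic and arbitrary. The noise $\epsilon_t$ has finite second moments and zero mean given the past. The curvature matrix $\mathbf H$, the noise matrix $\mathbf S$ and the preconditioner $\mathbf M$ are symmetric. Unless stated otherwise, $\mathbf M\succ0$.

The original statements leave some conditions implicit, and they write $\mathcal O(e^{-t})$ for an exponentially small remainder. We make the conditions explicit and write $\mathcal O(\rho^t)$ with $\rho<1$. Both changes are needed already in dimension one.

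**Example 1 (Implicit conditions).** Let $f(\theta)=h\theta^2/2$ and $\mathbf M=1$.

- For $h=1$, $\alpha=0.1$, $\gamma=0$ and no noise, $\Delta_t=0.81^t\Delta_0$. This is not literally $\mathcal O(e^{-t})$.
- For $\mathbf S>0$, $|\gamma|<1$ and $\alpha h\ge2(1+\gamma)$, the limit in (3) below is undefined or negative. For $h=0$ it is positive, although $\Delta_t=0$.
- For $\mathbf S>0$ and $\mu_M\le0$, the bound (2) below is undefined or fails at $t=0$.

## 3 Convergence rates

We state the results here and prove them in Appendix A.

### 3.1 General setting

**Proposition 1 (Function value; Thomas et al., Proposition 2).** *Let $f$ be differentiable and $\mu$-strongly convex, with*

$$
f(\theta')\le f(\theta)+\nabla f(\theta)^\top(\theta'-\theta)+\tfrac12(\theta'-\theta)^\top\mathbf H(\theta'-\theta)
$$

*for all $\theta,\theta'$. Suppose that the covariance of $\epsilon_t$ given the past is at most $\mathbf S$. If $\gamma=0$ and $\mu_M=\lambda_{\min}(\mathbf M-\frac\alpha2\mathbf{MHM})>0$, then*

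$$
\mathbb E[\Delta_t]\le(1-2\alpha\mu_M\mu)^t\Delta_0+\frac{\alpha}{4\mu_M\mu}\operatorname{Tr}(\mathbf{HMSM}). \tag{2}
$$

The noise hypothesis is equivalent to the original one, which bounds the second moment of the stochastic gradient by $\mathbf S+\nabla f\nabla f^\top$. The proof is the usual descent argument (Schmidt, 2014; Karimi et al., 2016). The original proof additionally assumes $2\alpha\mu_M\mu\le1$, which turns out to be automatic.

### 3.2 Quadratic functions

From now on, $f(\theta)=\frac12(\theta-\theta^*)^\top\mathbf H(\theta-\theta^*)$ and $\mathbb E[\epsilon_t\epsilon_t^\top]=\mathbf S$.

**Proposition 2 (Moments; Thomas et al., Proposition 3).** *Let $\gamma=0$, $\mathbf M\succeq0$ and $\mathbf\Sigma_t=\mathbb E[(\theta_t-\theta^*)(\theta_t-\theta^*)^\top]$. Then*

$$
\begin{aligned}
\mathbb E[\theta_t-\theta^*]&=(\mathbf I-\alpha\mathbf{MH})^t(\theta_0-\theta^*),\\
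\mathbf\Sigma_{t+1}&=(\mathbf I-\alpha\mathbf{MH})\mathbf\Sigma_t(\mathbf I-\alpha\mathbf{MH})^\top+\alpha^2\mathbf{MSM}.
\end{aligned}
$$

*Any stationary second moment $\mathbf\Sigma$ satisfies $\mathbf{\Sigma HM}+\mathbf{MH\Sigma}=\alpha\mathbf M(\mathbf S+\mathbf{H\Sigma H})\mathbf M$.*

The next statement is the main result. Its proof uses neither of the preceding propositions.

**Proposition 3 (Limit of SG and momentum).** *Let $\mathbf H\succ0$, $|\gamma|<1$ and $\alpha\lambda_{\max}(\mathbf{MH})<2(1+\gamma)$. Then, for some $\rho\in(0,1)$,*

$$
\mathbb E[\Delta_t]=\frac\alpha2\,\frac{1+\gamma}{1-\gamma}\operatorname{Tr}\Big(\big(2(1+\gamma)\mathbf I-\alpha\mathbf{MH}\big)^{-1}\mathbf{MS}\Big)+\mathcal O(\rho^t). \tag{3}
$$

The cases $\gamma=0$ and $\mathbf M=\mathbf I$ are Propositions 4 and 5 of Thomas et al., without their hypothesis of simultaneous diagonalizability. Removing that hypothesis is not new. Liu et al. (2021, Theorems 3 and 5) give the stationary covariance equation for general $\mathbf M$, and the stationary loss for $\mathbf M=\mathbf I$, with noncommuting matrices. Gitman et al. (2019) give the stability region and a second-order expansion of the loss for a larger family of methods.

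### 3.3 Relation to earlier proofs

The shortest complete proof of (3) that we know of treats each eigendirection as a second-order autoregression. It has three separate parts:

1. Locate the characteristic roots, for instance with the Jury test.
2. Deduce that the second moments converge to stationary ones.
3. Solve the Yule–Walker equations, or a Lyapunov equation, for those moments.

Wu (2026, Section 10) follows this route for Nesterov momentum. For Polyak momentum, see Morwani et al. (2026, Lemma 1) for the first part and Sahu et al. (2026, Lemma D.7) for the other two.

Our proof writes the update matrix as $\mathbf{RD}$, where $\mathbf R$ is a rotation and $\mathbf D=\operatorname{diag}(1,\gamma)$. A covariance $\tau\mathbf I$ is unaffected by the rotation, so it is preserved once the noise restores what the damping removes. Deviations from it decay because the rotation moves the only undamped direction. No root, cross moment or stationary process has to be found, and there are no cases according to whether the iterates oscillate.

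The mechanism is borrowed from two other fields. Up to signs and scaling, the coordinates are those of the normalized lattice filter of Gray and Markel (1975). Balancing damping against noise between conservative steps is the principle behind partial momentum refreshment (Horowitz, 1991) and Langevin splitting schemes (Bussi and Parrinello, 2007). Matthews and Weare (2018) use that principle to identify an exact Gaussian invariant law for their sampler, and Garriga-Alonso and Fortuin (2021) relate the parameters of such schemes to those of momentum. Our contribution is to turn it into a complete elementary proof of (3).

## 4 Conclusion and open questions

The exact limits of SG and Polyak momentum follow from the same planar identity. The stability region also has a direct reading: $|\gamma|<1$ says that $\mathbf D$ damps, and $0<\alpha\lambda<2(1+\gamma)$ says that the rotation associated with curvature $\lambda$ has an angle strictly between $0$ and $\pi$.

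The argument uses a constant noise covariance. It would be useful to know whether these coordinates also shorten the analysis of minibatch least squares, where the covariance depends on the iterate.

## References

- Bussi, G. and Parrinello, M. (2007). Accurate sampling using Langevin dynamics. *Physical Review E*, 75:056707.
- Garriga-Alonso, A. and Fortuin, V. (2021). Exact Langevin dynamics with stochastic gradients. arXiv:2102.01691.
- Gitman, I., Lang, H., Zhang, P., and Xiao, L. (2019). Understanding the role of momentum in stochastic gradient methods. *NeurIPS*. arXiv:1910.13962.
- Gray, A. H. and Markel, J. D. (1975). A normalized digital filter structure. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 23.
- Horowitz, A. M. (1991). A generalized guided Monte Carlo algorithm. *Physics Letters B*, 268:247–252.
- Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
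- Liu, K., Ziyin, L., and Ueda, M. (2021). Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*. arXiv:2012.03636.
- Matthews, C. and Weare, J. (2018). Langevin Markov chain Monte Carlo with stochastic gradients. arXiv:1805.08863.
- Morwani, D., Meterez, A., Nair, P., and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Sahu, S., Hogan, C. J., and Wells, M. T. (2026). On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.
- Schmidt, M. (2014). Convergence rate of stochastic gradient with constant step size. Technical note, University of British Columbia.
- Thomas, V., Pedregosa, F., van Merriënboer, B., Manzagol, P.-A., Bengio, Y., and Le Roux, N. (2020). On the interplay between noise and curvature and its effect on optimization and generalization. *AISTATS*. arXiv:1906.07774.
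- Wu, W. B. (2026). Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303.

## A Proofs

### A.1 Proof of Proposition 1

Put $r=1-2\alpha\mu_M\mu$, and let $b$ be the last term of (2). Fix $\theta$, and write $g=\nabla f(\theta)$ and $\Delta=f(\theta)-f(\theta^*)$. Strong convexity gives

$$
\Delta\le g^\top(\theta-\theta^*)-\tfrac\mu2\|\theta-\theta^*\|^2\le\frac{\|g\|^2}{2\mu}.
$$

The suboptimality after a step $w$ is at most $U(w)=\Delta+g^\top w+\frac12w^\top\mathbf Hw$. Hence

$$
0\le U(-\alpha\mathbf Mg)=\Delta-\alpha g^\top\big(\mathbf M-\tfrac\alpha2\mathbf{MHM}\big)g\le r\Delta.
$$

Choosing $\theta\ne\theta^*$ shows that $r\ge0$. Convexity forces $\mathbf H\succeq0$, so adding the centered vector $-\alpha\mathbf M\epsilon_t$ to the step raises the conditional mean of $U$ by at most $\frac{\alpha^2}2\operatorname{Tr}(\mathbf{HMSM})=(1-r)b$. Thus $\mathbb E[\Delta_{t+1}]-b\le r(\mathbb E[\Delta_t]-b)$. Iterating and using $b\ge0$ gives (2). ∎

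### A.2 Proof of Proposition 2

Take first and second moments in $\theta_{t+1}-\theta^*=(\mathbf I-\alpha\mathbf{MH})(\theta_t-\theta^*)-\alpha\mathbf M\epsilon_t$. Terms linear in $\epsilon_t$ have mean zero, which gives the two displayed formulas. For the last claim, set $\mathbf\Sigma_{t+1}=\mathbf\Sigma_t=\mathbf\Sigma$, expand, and divide by $\alpha$. ∎

### A.3 Proof of Proposition 3

Let $u$ range over an orthonormal eigenbasis of $\mathbf B=\mathbf M^{1/2}\mathbf H\mathbf M^{1/2}$, which is similar to $\mathbf{MH}$. For each $u$, let $\lambda$ be its eigenvalue and set

$$
x_t=u^\top\mathbf M^{-1/2}(\theta_t-\theta^*),\qquad
\xi_t=-\alpha u^\top\mathbf M^{1/2}\epsilon_t,\qquad
\sigma^2=u^\top\mathbf M^{1/2}\mathbf S\mathbf M^{1/2}u.
$$

Then $\Delta_t=\frac12\sum_u\lambda x_t^2$ and $\mathbb E[\xi_t^2]=\alpha^2\sigma^2$. By hypothesis, $c=1-\frac{\alpha\lambda}{1+\gamma}$ lies in $(-1,1)$, so $s=\sqrt{1-c^2}>0$.

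**Factorization.** The update (1) reads $x_{t+1}-cx_t=\gamma(cx_t-x_{t-1})+\xi_t$. Define

$$
z_t=\begin{pmatrix}sx_t\\cx_t-x_{t-1}\end{pmatrix},\qquad
\mathbf R=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\qquad
\mathbf D=\begin{pmatrix}1&0\\0&\gamma\end{pmatrix}.
$$

Using first $c^2+s^2=1$ and then the update,

$$
z_{t+1}=\mathbf R\begin{pmatrix}sx_t\\x_{t+1}-cx_t\end{pmatrix}
=\mathbf R\left(\mathbf Dz_t+\begin{pmatrix}0\\\xi_t\end{pmatrix}\right).
$$

Put $\tau=\alpha^2\sigma^2/(1-\gamma^2)$. The noise vector is centered given $z_t$ and has covariance $\tau(\mathbf I-\mathbf D^2)$. Since $\mathbf{RR}^\top=\mathbf I$,

$$
\mathbb E[z_{t+1}z_{t+1}^\top]-\tau\mathbf I=(\mathbf{RD})\big(\mathbb E[z_tz_t^\top]-\tau\mathbf I\big)(\mathbf{RD})^\top. \tag{4}
$$

**Decay.** The map $\mathbf{RD}$ strictly shortens every vector off the first axis. A nonzero vector on that axis keeps its length and is rotated off the axis, since $s\ne0$. Two steps therefore shorten every unit vector, and $\|(\mathbf{RD})^2\|_{\mathrm{op}}<1$ by compactness. Iterating (4) and reading the top-left entry gives

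$$
s^2\,\mathbb E[x_t^2]=\tau+\mathcal O(\rho^t)\qquad\text{for some }\rho\in(0,1).
$$

**Summation.** Take the largest $\rho$ over the $d$ directions. As $s^2=\alpha\lambda\,(2(1+\gamma)-\alpha\lambda)/(1+\gamma)^2$,

$$
\mathbb E[\Delta_t]=\sum_u\frac{\lambda\tau}{2s^2}+\mathcal O(\rho^t)
=\frac\alpha2\,\frac{1+\gamma}{1-\gamma}\sum_u\frac{\sigma^2}{2(1+\gamma)-\alpha\lambda}+\mathcal O(\rho^t).
$$

The last sum is the trace of $(2(1+\gamma)\mathbf I-\alpha\mathbf B)^{-1}\mathbf M^{1/2}\mathbf S\mathbf M^{1/2}$. Conjugating this matrix by $\mathbf M^{1/2}$ gives the one in (3). ∎

### A.4 Details on the rate and on singular Hessians

Identity (4) is exact, so nothing is lost in the rate. The matrix $\mathbf{RD}$ has trace $1+\gamma-\alpha\lambda$ and determinant $\gamma$, so its eigenvalues are the usual characteristic roots of momentum. Any $\rho$ above their largest squared modulus, over all $\lambda$, is valid in (3).

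If $\mathbf H\succeq0$ is singular, directions with $\lambda=0$ contribute nothing to $\Delta_t$, and the proof applies with the sums restricted to $\lambda>0$. Formula (3) then remains true exactly when $\sigma^2=0$ in all omitted directions, that is, when $\mathbf S$ vanishes on $\ker\mathbf H$.
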